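# Second Derivatives in Nonlinear $L_1$ Approximation When the Error Has Interior Critical Zeros

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper concerns the second derivative of the $L_1$ distance from a fixed function to the members of a nonlinear family. Wolfe [1, Theorem 1] computed it on an interval, for an error curve with finitely many zeros, all simple and interior. The same expression, with a surface integral in place of the sum, occurs in bang-bang control [2, 3], and D. and G. Wachsmuth [4] have proved the corresponding Fréchet differentiability in any number of variables. They too require a nonzero gradient at every zero. Christof and Meyer [5] admit degenerate zeros under structural hypotheses, but obtain an epi-derivative.

We keep a nondegeneracy assumption at the boundary of the domain and remove it in the interior. The results are as follows.

- For $C^1$ errors in any dimension, Theorem 1 gives conditions under which the second derivative exists and obeys Wolfe's formula. They are also necessary if the tangent functions of the family have no common zero.
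- For $C^\infty$ errors in any dimension, Theorem 2 gives a necessary and sufficient condition for the $L_1$ norm to have a Hölder continuous second derivative near the error in some space $C^n$. Theorem 3 verifies it when the critical zeros have polynomial models with rational singularities.
- For analytic errors in three variables, and tangent functions that interpolate at any two points, Theorem 4 shows that the second derivative exists exactly when every critical zero is of type $A$, $D$ or $E$. The formula and the conclusion of Theorem 2 then follow automatically.

The last section extends Wolfe's local uniqueness results to the situation of Theorem 2.

Here is the setting. Let $T\subset\mathbb R^d$ be a compact set which near each of its points is $[0,\infty)^p\times\mathbb R^{d-p}$ in suitable $C^\infty$ coordinates. Intervals, boxes and balls are examples. Let $S\subset\mathbb R^N$ be open, let $A:S\to C(T)$ be twice continuously Fréchet differentiable, and let $f\in C(T)$. Put
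$$J(g)=\int_T|g|\,dt,\qquad F(x)=J(A(x)-f).$$
For fixed $x$ write $\epsilon=A(x)-f$ and $A'(x,h)(t)=h\cdot u(t)$. The converse statements will use one of the following.

(H1) $u(t)\ne0$ for all $t\in T$.

(H2) $u(s)$ and $u(t)$ are linearly independent whenever $s\ne t$.

Both hold if the components of $u$ span a Haar space of dimension at least two.

A *critical zero* of $g\in C^1(T)$ is a point where $g$ and $\nabla g$ vanish. Writing $|E|$ for Lebesgue measure and $\mathcal H^{d-1}$ for Hausdorff measure, we set
$$\sigma_g(E)=\int_{E\cap\{g=0,\ \nabla g\ne0\}}\frac{d\mathcal H^{d-1}}{|\nabla g|},\qquad m_g(\lambda)=\big|\{|g|+|\nabla g|^2\le\lambda\}\big| .$$
If $E$ is a Borel set of zeros at which $\partial_ig\neq0$, the area formula gives
$$\sigma_g(E)=\int\sum_{z\in E\cap\ell}\frac1{|\partial_ig(z)|}\,d\ell, \tag{1}$$
where $\ell$ runs over the lines parallel to the $i$th axis. There are two boundary conditions.

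(B1) $g$ has no critical zero on $\partial T$, and $\mathcal H^{d-1}(\{g=0\}\cap\partial T)=0$.

(B2) At each zero on $\partial T$, $g$ has a nonzero derivative along the smallest face of $T$ containing that point.

Condition (B1) is the one used in [4]. Condition (B2) implies it and is open in $C^1(T)$. On an interval both say that the endpoints are not zeros.

The one-sided directional derivative of $F$ always exists. It is $F'(y,k)=\int_T\xi\,A'(y,k)\,dt$, where $\xi=\operatorname{sgn}(A(y)-f)$ off the zeros of $A(y)-f$ and $\xi=\operatorname{sgn}A'(y,k)$ on them. We call $F$ *twice differentiable at $x$* if $F'(x,\cdot)$ is linear and, for some bilinear form $F''(x,\cdot,\cdot)$,
$$F'(x+h,k)=F'(x,k)+F''(x,h,k)+o(|h|)\qquad\text{uniformly for }|k|\le1 .$$
Integration along segments then shows that $F$ has a *second order expansion*: $F(x+h)$ is a polynomial of degree at most two plus $o(|h|^2)$. Its quadratic term is $\frac12F''(x,h,h)$.

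Two standard facts will be needed. The first is the calculation underlying [1–4].

**LEMMA 1.** *Let $g\in C^1(T)$ satisfy* (B1), *and let $K$ be its set of critical zeros. If $\chi$ is continuous with compact support in $(T\setminus K)\times\mathbb R$, then*
$$\lim_{\lambda\downarrow0}\frac1\lambda\int_T\chi(t,g(t)/\lambda)\,dt=\iint\chi(t,s)\,ds\,d\sigma_g(t).$$

To see this, localize, take $g$ as a coordinate, and use dominated convergence. The indicator of $T$ converges almost everywhere by (B1).

**LEMMA 2.** *Let $\Phi$ be a Schwartz function whose transform $\hat\Phi(\xi)=\int\Phi(h)e^{ih\cdot\xi}dh$ vanishes near $0$. Then for every real $s$ and every vector $v$,*
$$\int\Phi(h)\,|s+h\cdot v|\,dh=-\frac1\pi\int_{\mathbb R}\tau^{-2}e^{i\tau s}\hat\Phi(\tau v)\,d\tau .$$

This follows from $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos\tau y)\tau^{-2}d\tau$ and Fubini's theorem. Below, $c$ and $C$ are positive constants that may change from line to line.

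## DERIVATIVES

**THEOREM 1.** *Let $\epsilon\in C^1(T)$ satisfy* (B1). *Let $\omega$ be continuous and strictly increasing, with $\omega(0)=0$ and $|\nabla\epsilon(s)-\nabla\epsilon(t)|\le\omega(|s-t|)$. Suppose that*

(a) $\sigma_\epsilon(T)<\infty$,

(b) $\big|\{|\epsilon|\le r\omega(r),\ |\nabla\epsilon|\le2\sqrt d\,\omega(r)\}\big|=o(r\omega(r))$ *as $r\downarrow0$.*

*Then $F$ is twice differentiable at $x$, and $F''(x,h,k)$ equals*
$$Q(h,k)=2\int A'(x,h)\,A'(x,k)\,d\sigma_\epsilon+\int_T\operatorname{sgn}(\epsilon)\,A''(x,h,k)\,dt. \tag{2}$$
*Conversely, assume* (H1). *If $F$ has a second order expansion at $x$, then* (a) *holds. If the quadratic term is $\frac12Q(h,h)$, then* (b) *holds as well.*

*Proof.* Write $\sigma=\sigma_\epsilon$. Let $\rho_\lambda$ be the image of $dt/\lambda$ under the map $t\mapsto(t,\epsilon(t)/\lambda)$ into $T\times\mathbb R$.

*Sufficiency.* Let $\delta$ and $r$ be small, and put $\lambda=r\omega(r)$. We first show that
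$$\big|\{|\epsilon|\le\lambda,\ 2\sqrt d\,\omega(r)<|\nabla\epsilon|\le\delta\}\big|\le6d\lambda\,\sigma(\{|\nabla\epsilon|\le2\delta\}). \tag{3}$$
By (B1), the set on the left stays a fixed distance from $\partial T$. At each of its points $t$ there is an $i$ with $|\partial_i\epsilon(t)|>2\omega(r)$. On the segment of half-length $r$ centered at $t$ in the $i$th direction, $\partial_i\epsilon/\partial_i\epsilon(t)$ lies between $\frac12$ and $\frac32$. Since $2\lambda/|\partial_i\epsilon(t)|<r$, the segment contains a zero $z$ with
$$|t-z|\le\frac{2\lambda}{|\partial_i\epsilon(t)|}\le\frac{3\lambda}{|\partial_i\epsilon(z)|},\qquad|\nabla\epsilon(z)|\le2\delta .$$
On any line in this direction, such points $t$ therefore occupy length at most $6\lambda\sum_z|\partial_i\epsilon(z)|^{-1}$. Integrating by (1) and summing over $i$ gives (3).

By (3), (a) and (b),
$$\lim_{\delta\downarrow0}\ \limsup_{\lambda\downarrow0}\ \lambda^{-1}\big|\{|\epsilon|\le\lambda,\ |\nabla\epsilon|\le\delta\}\big|=0. \tag{4}$$
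Together with Lemma 1 and a cutoff in $|\nabla\epsilon|$, this yields
$$\rho_\lambda\to\sigma\otimes ds\quad\text{vaguely on all of }T\times\mathbb R. \tag{5}$$
In particular $\epsilon\ne0$ almost everywhere, so $F'(x,\cdot)$ is linear.

By compactness it suffices to consider sequences $\lambda_j\downarrow0$, $h_j\to h$, $k_j\to k$. Put $x_j=x+\lambda_jh_j$, $v=A'(x,h)$ and $w=A'(x,k)$. Then $A(x_j)-f=\epsilon+\lambda_jv_j$ with $v_j\to v$ uniformly, and $w_j=A'(x_j,k_j)\to w$ uniformly. We have
$$\frac{F'(x_j,k_j)-F'(x,k_j)}{\lambda_j}=\int_T\operatorname{sgn}(\epsilon)\frac{w_j-A'(x,k_j)}{\lambda_j}\,dt+\frac1{\lambda_j}\int_T(\xi_j-\operatorname{sgn}\epsilon)\,w_j\,dt,$$
where $|\xi_j|\le1$ and $\xi_j=\operatorname{sgn}(\epsilon+\lambda_jv_j)$ wherever this sign is nonzero. The first term tends to the last integral in (2).

Compare the second integrand with
$$\chi(t,s)=\big(\operatorname{sgn}(s+v(t))-\operatorname{sgn}s\big)w(t)\quad\text{at }s=\epsilon(t)/\lambda_j .$$
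Both are bounded and vanish for large $|s|$, uniformly in $j$. For each $\delta>0$ their difference tends to zero uniformly off $\{|s+v(t)|\le\delta\}$. The $\rho_{\lambda_j}$-measure of this set has upper limit at most $2\delta\sigma(T)$. Since $\chi$ is continuous $\sigma\otimes ds$-almost everywhere, (5) shows that the second term tends to $\iint\chi\,ds\,d\sigma=2\int vw\,d\sigma$. This proves (2).

*Necessity.* Let $G(h)=J(\epsilon+h\cdot u)$. Then $F(x+h)=G(h)+O(|h|^2)$, and
$$G(h)+G(-h)-2G(0)=2\int_T(|h\cdot u|-|\epsilon|)_+\,dt. \tag{6}$$
If $F$ has a second order expansion, the left side is $O(|h|^2)$. By (H1), $\max_i|u_i|\ge2c$ on $T$. Taking $h$ along each axis and adding, we find
$$|\{|\epsilon|\le\lambda\}|\le C\lambda\qquad(\lambda>0). \tag{7}$$
Lemma 1 now gives (a).

Outside $\{|\epsilon|\le C|h|\}$, both $A(x+h)-f$ and $\epsilon+h\cdot u$ have the sign of $\epsilon$. By (7), that set contributes $O(|h|^3)$ to $F(x+h)-G(h)$. Hence
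$$F(x+h)=G(h)+\tfrac12\int_T\operatorname{sgn}(\epsilon)A''(x,h,h)\,dt+o(|h|^2). \tag{8}$$

Suppose the quadratic term of $F$ is $\frac12Q(h,h)$. Then (6) and (8) give
$$\int(|u_i(t)|-|s|)_+\,d\rho_\lambda\to\int u_i^2\,d\sigma\qquad(i=1,\dots,N).$$
By Lemma 1, the part of the left side where $|\nabla\epsilon|>\delta$ has lower limit at least $\int_{|\nabla\epsilon|>\delta}u_i^2\,d\sigma$. The remaining part therefore has upper limit at most $C\sigma(\{|\nabla\epsilon|\le\delta\})$, which tends to zero with $\delta$. Summing over $i$ and using $\max_i|u_i|\ge2c$, we obtain (4), and (4) implies (b). ∎

*Remark* 1. When there are no critical zeros, (a) and (b) are automatic. For $d=1$ this recovers the formula of [1], except that the factor $2$ is missing there. The example $\int_{-1}^1|x-t|\,dt=1+x^2$, $|x|<1$, confirms the factor.

A ball of small radius $r$ about an interior critical zero lies in $\{|\epsilon|\le r\omega(r)\}$. For $d=1$ this contradicts (7). Thus, for $C^1$ errors on an interval and under (H1), interior zeros must be simple if the second derivative is to exist. In several variables there is much more room.

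**COROLLARY 1.** *Let $\epsilon$ satisfy* (B1) *and have a Lipschitz gradient. If*
$$\int_T\frac{dt}{|\epsilon|+|\nabla\epsilon|^2}<\infty, \tag{9}$$
*then $F$ is twice differentiable at $x$ with second derivative* (2). *If* (H1) *holds and $\epsilon$ is analytic near its critical zeros, then* (9) *is also necessary for this conclusion.*

*Proof.* With $\omega(r)=Lr$, condition (b) says that $m_\epsilon(\lambda)=o(\lambda)$, and this follows from (9). To obtain (a) we show that, for small $\eta$,
$$\sigma_\epsilon(\{\eta/2\le|\nabla\epsilon|\le2\eta\})\le C\eta^{-2}m_\epsilon(C\eta^2), \tag{10}$$
with $C$ depending only on $L$ and $d$.

At a zero $z$ in this set, $|\partial_i\epsilon(z)|\ge\eta/(2\sqrt d)$ for some $i$. In that direction $\epsilon$ is strictly monotone within distance $2c\eta$ of $z$. The segments of half-length $c\eta$ about such zeros on one line are therefore disjoint, and $|\epsilon|+|\nabla\epsilon|^2\le C\eta^2$ on them. Now (1) gives (10). Summing (10) over $\eta=2^{-j}$ and using (9) gives (a).

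For the converse we may assume that critical zeros exist. Apply the sublevel asymptotics for analytic functions [10, Vol. II, Chap. 7] to $\epsilon^2+|\nabla\epsilon|^4$. They show that, for small $\lambda$, $m_\epsilon(\lambda)$ is comparable to $\lambda^\gamma|\log\lambda|^j$ for some $\gamma$ and some integer $j\ge0$. Condition (b) forces $\gamma>1$, which gives (9). ∎

The quantity in (9) is the real counterpart of an ideal studied by Cluckers, Kollár and Mustață [8], and was suggested by their work.

The next example shows that a second derivative can exist without being given by (2). Its squared quadric, like that in Example 3, is modeled on an example of Varchenko [14].

**EXAMPLE 1.** On the unit ball of $\mathbb R^5\times\mathbb R$ let
$$\epsilon(y,z)=z\big((|y|^2-z^2)^2+z^6\big).$$
The zero set is $z=0$, the only critical zero is the origin, and $d\sigma_\epsilon=|y|^{-4}dy$ is finite. Let $\Gamma$ be the cone $\big||y|^2-z^2\big|\le z^2/2$. Outside $\Gamma$ we have $|\epsilon|\ge|z||y|^4/9$, so the part of $\{|\epsilon|\le\lambda,\ |y|\le\delta\}$ outside $\Gamma$ has measure at most $C\lambda\delta$.

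Inside $\Gamma$ put $|y|^2-z^2=|z|^3q$, so that $\epsilon=z^7(1+q^2)$. If $a$ is the area of the unit sphere in $\mathbb R^5$, the volume element, integrated over the directions of $y$, is
$$\frac a{14}\,(1+|z|q)^{3/2}\,\frac{dq\,d\epsilon}{1+q^2},\qquad|zq|\le\tfrac12 .$$
By dominated convergence, (5) holds with $\sigma_\epsilon+(\pi a/14)\delta_0$ in place of $\sigma_\epsilon$. The argument following (5) shows that $F$ is twice differentiable at $x$, with
$$F''(x,h,k)=Q(h,k)+\frac{\pi a}7\,A'(x,h)(0)\,A'(x,k)(0).$$

## CONTINUITY

For uniqueness questions the second derivative should be continuous jointly in $x$ and $f$. We therefore study $J$ itself. It is of class $C^{2,\beta}$ on an open set if its second Fréchet derivative exists and is Hölder continuous of order $\beta$ there.

**THEOREM 2.** *Let $\epsilon\in C^\infty(T)$ satisfy* (B2). *The following are equivalent.*

(i) *For some $n\ge2$ and $\beta\in(0,1)$, $J$ is of class $C^{2,\beta}$ on a neighborhood of $\epsilon$ in $C^n(T)$.*

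(ii) *For some $n\ge2$, $\beta\in(0,1)$ and $C$, every $g$ in a neighborhood of $\epsilon$ in $C^n(T)$ satisfies $m_g(\lambda)\le C\lambda^{1+\beta}$ for all $\lambda>0$.*

*Moreover,* (ii) *implies* (i) *with the same $n$ and $\beta$, even if $\epsilon$ is only in $C^n(T)$, and then for all $g$ near $\epsilon$,*
$$J''(g,v,w)=2\int vw\,d\sigma_g .$$

Consequently, if (ii) holds and $A$ is twice continuously differentiable into $C^n(T)$, then $F$ is twice continuously differentiable near $x$.

*Proof.* (ii) ⇒ (i). Let $U$ be a small ball about $\epsilon$ in $C^n(T)$. Each $g\in U$ satisfies (B2) and (9). By Corollary 1, applied to linear families, $J'(g,w)=\int\operatorname{sgn}(g)w\,dt$ has derivative $2\int vw\,d\sigma_g$ in the direction $v$. A Gateaux derivative that is continuous in operator norm is a Fréchet derivative. It is therefore enough to prove
$$\Big|\int\psi\,d\sigma_{g+v}-\int\psi\,d\sigma_g\Big|\le C\|v\|_{C^1}^\beta\qquad(g,\ g+v\in U,\ \|\psi\|_{C^1}\le1). \tag{11}$$

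Fix a small $\eta_0$ and put $\eta_j=2^{-j}\eta_0$. Choose a smooth partition of unity $\{\zeta_j\}_{j\ge0}$ on $\mathbb R^d\setminus\{0\}$ with $|\nabla\zeta_j|\le C/\eta_j$. We take $\zeta_0$ supported in $|\xi|\ge\eta_0/2$, and $\zeta_j$ supported in $\eta_j/2\le|\xi|\le2\eta_j$ for $j\ge1$. Put
$$L_j(g)=\int\psi\,\zeta_j(\nabla g)\,d\sigma_g .$$
The set where $\nabla g\in\operatorname{supp}\zeta_j$ has $\sigma_g$-measure at most $C\eta_j^{2\beta}$, uniformly on $U$. For $j\ge1$ this follows from (10) and (ii). For $j=0$ it follows from the implicit function theorem.

We next choose a vector field $X$ with $X\cdot\nabla g=1$ near the zeros in this set. For $j\ge1$ these zeros are away from $\partial T$, and we take $X=\nabla g/|\nabla g|^2$. For $j=0$, condition (B2) and a partition of unity provide a fixed smooth field $Y$, tangent to all faces of $T$, with $Y\cdot\nabla\epsilon>0$ on $\{\epsilon=0,\ |\nabla\epsilon|\ge\eta_0/2\}$. After shrinking $U$ we take $X=Y/(Y\cdot\nabla g)$. In both cases $|X|\le C/\eta_j$ and $|\operatorname{div}X|\le C/\eta_j^2$.

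The derivative of $L_j$ in the direction $v$ is
$$\int\Big[\psi\,(\nabla\zeta_j)(\nabla g)\cdot\nabla v-\operatorname{div}\big(\psi\,\zeta_j(\nabla g)\,vX\big)\Big]d\sigma_g .$$
To verify this, replace $d\sigma_g$ by $\delta_\lambda(g)\,dt$, where $\delta_\lambda$ is a smooth approximate identity of compact support. Differentiate, write $\delta_\lambda'(g)=X\cdot\nabla(\delta_\lambda(g))$, and integrate by parts. No boundary term occurs. Then integrate along a segment in $U$ and let $\lambda\to0$, using Lemma 1 and bounded convergence.

The bracket is at most $C\eta_j^{-2}\|v\|_{C^1}$ in absolute value. Hence
$$|L_j(g+v)-L_j(g)|\le C\eta_j^{2\beta}\min\big(1,\ \eta_j^{-2}\|v\|_{C^1}\big).$$
Since $0<\beta<1$, summation over $j$ gives (11).

(i) ⇒ (ii). Let $g$ range over a small ball about $\epsilon$ in $C^{n'}(T)$, where $n'=\max(n,d)+1$. All constants will be independent of $g$. The function
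$$H(a,y)=J(g+a+y\cdot\nabla g),\qquad(a,y)\in\mathbb R\times\mathbb R^d,$$
is bounded in $C^{2,\beta}$ on a fixed set $|a|,|y|\le r_0$, and $|H|\le C(1+|a|+|y|)$ everywhere. Second differences in $a$ give, as in (6),
$$|\{|g|\le\lambda\}|\le C\lambda. \tag{12}$$

**CLAIM.** *Let $\kappa=1/d^2$. For small $\eta$, the set $E=\{|g|\le\eta,\ |\nabla g|\le\eta\}$ has measure at most $C\eta^{1+\kappa}$.*

The set $E$ stays a fixed distance from $\partial T$. For $t\in E$, let $B_t$ be the largest ball in $T$ centered at $t$ on which $|g|\le2\eta$. By (12) its radius $R$ satisfies $R^d\le C\eta$. Thus the concentric ball $5B_t$ lies in $T$, and $|g|=2\eta$ somewhere on $\partial B_t$. It follows that $\max_{B_t}|\nabla g|\ge\eta/R$.

On $5B_t$, the gradient of $g$ differs from its Taylor polynomial of degree $d-1$ by at most $CR^d\le C\eta$. Some component $P$ of that polynomial therefore satisfies
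$$\max_{5B_t}|P|\ge c\eta/R,\qquad|P|\le C\eta\ \text{ on }E\cap5B_t .$$
The Remez inequality [11] states that a nonzero polynomial of degree at most $d$ on a ball $B\subset\mathbb R^d$ satisfies
$$|\{t\in B:|P(t)|\le\theta\max_B|P|\}|\le C\theta^{1/d}|B| .$$
Hence $|E\cap5B_t|\le CR^{1/d}|B_t|\le C\eta^\kappa|B_t|$. By Vitali's lemma there are disjoint balls $B_t$ whose enlargements $5B_t$ cover $E$. Their total measure is at most $C\eta$ by (12). This proves the claim.

Choose $\zeta\in C_c^\infty(\{|\xi|<1\})$ with $0\le\zeta\le1$ and $\zeta=1$ for $|\xi|\le\frac12$. Let $\nu$ be the image of $\zeta(\nabla g/\eta)\,dt$ under $g$. We shall bound the density of $\nu$ near zero.

Take an even $b\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. Put $\chi=\hat b/2\pi$ and
$$M(\lambda,s)=\frac1\lambda\int_T\chi\Big(\frac{g-s}\lambda\Big)\,\zeta\Big(\frac{\nabla g}\eta\Big)\,dt .$$
Then $M(\lambda,s)\,ds\to\nu$ as distributions when $\lambda\to0$. From now on let $|s|\le\eta/2$ and $\lambda_0=\eta^{1+\kappa/2}$. The claim and the rapid decrease of $\chi$ give
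$$|M(\lambda_0,s)|\le C\eta^{\kappa/2}. \tag{13}$$

Define a Schwartz function $\Phi$ on $\mathbb R\times\mathbb R^d$ by
$$\hat\Phi(\tau,\xi)=-\tfrac12\tau^2\big(b(\tau)-b(2\tau)\big)\zeta(\xi/\tau).$$
Lemma 2, with the vector $(1,\nabla g/\eta)$, gives
$$M(\lambda,s)-M(2\lambda,s)=\lambda^{-2}\iint\Phi(a,y)\,H(\lambda a-s,\ \lambda y/\eta)\,da\,dy .$$
Let $\lambda\le\lambda_0$. Then $\eta/\lambda\ge\lambda^{-\kappa/(2+\kappa)}$, so the region $|y|>r_0\eta/\lambda$ contributes $O(\lambda^j)$ for every $j$.

For each remaining $y$, all moments of $\Phi(\cdot,y)$ vanish, because $\hat\Phi=0$ for small $|\tau|$. We may thus subtract from $H$ its second order Taylor polynomial in the first variable at $-s$. The remainder is at most $C|\lambda a|^{2+\beta}$. For $|\lambda a|\le r_0/2$ this is the Hölder bound, and for larger $|\lambda a|$ it follows from the growth bound. Therefore
$$|M(\lambda,s)-M(2\lambda,s)|\le C\lambda^\beta .$$

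Sum over $\lambda=2^{-j}\lambda_0$ and use (13). With $\gamma=\min(\beta,\kappa/2)$, we find that $\nu\le C\eta^\gamma\,ds$ on $(-\eta/2,\eta/2)$. Finally, for small $\lambda$ choose $\eta=2\sqrt\lambda$. Then
$$m_g(\lambda)\le\nu([-\lambda,\lambda])\le C\lambda^{1+\gamma/2}.$$
For the other values of $\lambda$ this bound is trivial, so (ii) holds. ∎

## SINGULARITIES

We now exhibit critical zeros at which Theorem 2 applies. The closest earlier result is due to Reiser [7], following $p$-adic work of Aizenbud and Avni [6]. It says that a flat map of smooth real algebraic varieties, whose fibers have rational singularities, carries compactly supported continuous densities to continuous densities. Here the perturbations need not be algebraic, and the conclusion is Hölder continuity.

**THEOREM 3.** *Let $\epsilon\in C^\infty(T)$ satisfy* (B2). *Suppose that near each critical zero, in suitable $C^\infty$ coordinates, $\epsilon$ is a polynomial whose complex hypersurface is reduced and has a rational singularity at that point. Then the conditions of Theorem 2 hold.*

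*Proof.* For a polynomial map $\Psi$, let $c_z(\Psi)$ be the supremum of those $\gamma$ for which $|\Psi|^{-2\gamma}$ is integrable on a complex neighborhood of $z$. We use three properties of this threshold [9, Sections 2 and 3].

- It is lower semicontinuous in polynomial families.
- It does not increase when $\Psi$ is restricted to an affine subspace through $z$.
- The threshold of $(z,z')\mapsto(\Psi(z),\Psi'(z'))$ is $c_z(\Psi)+c_{z'}(\Psi')$.

Also, if $\Psi$ and $z$ are real and $\gamma<c_z(\Psi)$, then $|\Psi|^{-\gamma}$ is integrable on a real neighborhood of $z$. Indeed, in a resolution defined over $\mathbb R$, $|\Psi|$ and the Jacobian are locally comparable to $\prod|y_i|^{a_i}$ and $\prod|y_i|^{b_i-1}$, where each $b_i/a_i\ge c_z(\Psi)$.

For a polynomial $P$ let $\Psi_P=(P,(\partial_iP\,\partial_jP)_{i,j})$. For real $P$ and at real points, $|\Psi_P|$ is comparable to $|P|+|\nabla P|^2$. The theorem of [8] states that $c_0(\Psi_P)>1$ if and only if the hypersurface defined by $P$ has at worst a rational singularity at $0$.

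A change of coordinates alters gradients and volumes by bounded factors. By compactness it suffices to estimate $m_g$ near one critical zero. We may take it to be $0$, with $\epsilon$ equal to a polynomial $P_0$ nearby. Choose $\gamma$ with $1<\gamma<c_0(\Psi_{P_0})$, and then $n\ge\deg P_0$ with $\gamma-d/n>1$.

Let $D$ be the dimension of the space of real polynomials of degree at most $n$. There are closed balls $B$ about $0$ and $W$ about $P_0$ such that $c_t(\Psi_P)>\gamma$ on $B\times W$. Put
$$V(\lambda,P)=|\{t\in B:|\Psi_P(t)|\le\lambda\}| .$$

We use the familiar device of bounding a supremum by high moments. By restriction and additivity, the map
$$(t^1,\dots,t^l,P)\mapsto(\Psi_P(t^1),\dots,\Psi_P(t^l))$$
has threshold greater than $l\gamma$ at every point of $B^l\times W$. Chebyshev's inequality gives
$$\int_WV(\lambda,P)^l\,dP\le C_l\lambda^{l\gamma}.$$
Now $V(\lambda,P)\le V(C\lambda,P')$ whenever $|P-P'|\le\lambda$. Hence $V(\lambda,P)\le C_l'\lambda^{\gamma-D/l}$ for small $\lambda$ and all $P$ in the concentric ball $W'$ of half the radius.

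Let $g$ be close to $P_0$ in $C^{n+1}(B)$, so that all its Taylor polynomials of degree $n$ lie in $W'$. Cover $\frac12B$ by $O(\lambda^{-d/n})$ cubes of side $\lambda^{1/n}$. On each cube, $g$ and $\nabla g$ differ by $O(\lambda)$ from the Taylor polynomial at the center and its gradient. The contribution of $\frac12B$ to $m_g(\lambda)$ is therefore at most $C\lambda^{\gamma-D/l-d/n}$. For large $l$ the exponent exceeds $1$. ∎

**EXAMPLE 2.** For $d>j\ge2$, the polynomial $\pm t_1^j\pm\dots\pm t_d^j$ has a rational singularity at $0$. On the unit ball it satisfies (B2), by Euler's identity. The case $j=2$ and the Morse lemma show that nondegenerate interior critical zeros are admissible when $d\ge3$. The error $t_1^3+\dots+t_4^3$ is admissible although its Hessian vanishes at $0$.

In three variables, a critical zero is of type $A$, $D$ or $E$ if in suitable coordinates the function is $\pm t_1^2+\varphi(t_2,t_3)$, where $\varphi$ is one of
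$$\pm t_2^2\pm t_3^{j+1}\ (j\ge1),\qquad t_2^2t_3\pm t_3^{j-1}\ (j\ge4),\qquad t_2^3\pm t_3^4,\qquad t_2^3+t_2t_3^3,\qquad t_2^3+t_3^5 .$$

**THEOREM 4.** *Let $d\le3$ and assume* (H2). *Let $\epsilon\in C^\infty(T)$ satisfy* (B2) *and be analytic near its critical zeros. The following are equivalent.*

(i) *$F$ has a second order expansion at $x$.*

(ii) *Either $\epsilon$ has no critical zero, or $d=3$ and every critical zero is of type $A$, $D$ or $E$.*

(iii) *$J$ is of class $C^{2,\beta}$ near $\epsilon$ in $C^n(T)$, for some $n\ge2$ and $\beta\in(0,1)$.*

*When they hold, $F$ is twice differentiable at $x$ with second derivative* (2).

*Proof.* The singularities in (ii) are the rational double points [13], so Theorem 3 gives (iii). If (iii) holds, Theorem 2 gives (9), and Corollary 1 gives (i) and the last assertion. It remains to deduce (ii) from (i). By (7) and (8), we have $|\{|\epsilon|\le\lambda\}|\le C\lambda$, and $G(h)=J(\epsilon+h\cdot u)$ has a second order expansion at $0$.

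**CLAIM.** *If $\epsilon$ does not change sign near $t_0$, then $|\{|\epsilon|\le\lambda\}\cap V|=o(\lambda)$ for some neighborhood $V$ of $t_0$.*

Say $\epsilon\ge0$ on an open set $U\ni t_0$. Put $\theta=u/|u|$. By (H2), $\theta(t_0)$ lies outside the compact set $\theta(T\setminus U)\cup(-\theta(T))$. Choose a smooth $\phi\ge0$ on the unit sphere that vanishes on this set and is positive at $\theta(t_0)$. Let $\nu_\lambda$ be the image of $\lambda^{-1}\phi(\theta)|u|\,dt$ under $\epsilon/(\lambda|u|)$. It is carried by $[0,\infty)$, and $\nu_\lambda([0,r])\le Cr$ by (7).

For $b\in C_c^\infty(0,\infty)$ put $\hat\Phi(\xi)=-\pi|\xi|^2b(|\xi|)\phi(\xi/|\xi|)$. Lemma 2 gives
$$\int\hat b\,d\nu_\lambda=\lambda^{-2}\int\Phi(h)\,G(\lambda h)\,dh .$$
All moments of $\Phi$ vanish. The remainder in the expansion of $G$ is $o(|h|^2)$ at $0$ and $O(|h|^2)$ everywhere. Hence the right side tends to zero.

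Any vague limit $\nu$ of the $\nu_\lambda$ is thus a tempered measure whose Fourier transform vanishes on $(0,\infty)$, and by conjugation on $(-\infty,0)$. So $\nu$ has a polynomial density. This density vanishes on the negative axis, and therefore $\nu=0$. The claim follows.

Suppose now that $0$ is a critical zero not permitted by (ii). The case $d=1$ is excluded by Remark 1. For $d=2,3$ we can choose coordinates in which one of two cases occurs.

(α) There are positive weights $w_i$ with $\sum w_i=1$ such that the Taylor series of $\epsilon$ has no monomial of weight less than $1$.

(β) $d=3$, and $\epsilon$ is $\pm t_1^2\pm t_2^2$ or $\pm t_1^2+t_2^2t_3$.

For $d=2$, (α) holds with weights $(\frac12,\frac12)$. For $d=3$ we use the splitting lemma and Arnold's classification [10, Vol. I, Part II].

If the Hessian vanishes, (α) holds with weights $(\frac13,\frac13,\frac13)$. If it has rank at least two, then $\epsilon=\pm t_1^2\pm t_2^2+\varphi(t_3)$, which is of type $A$ unless $\varphi=0$. If it has rank one, then $\epsilon=\pm t_1^2+\varphi(t_2,t_3)$, and up to a linear change there are four possibilities for the cubic part of $\varphi$.

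- It is zero. Then (α) holds with weights $(\frac12,\frac14,\frac14)$.
- It has three distinct complex linear factors. Then the type is $D$.
- It is $t_2^2t_3$. Then either the type is $D$, or $\varphi$ has a repeated factor. In the latter case its two factors serve as coordinates and give (β).
- It is $t_2^3$. Then either the type is $E$, or (α) holds with weights $(\frac12,\frac13,\frac16)$.

In case (α), let $P$ be the part of weight $1$, possibly zero. Then
$$\lambda^{-1}\epsilon(\lambda^{w_1}t_1,\dots,\lambda^{w_d}t_d)\to P(t)$$
locally uniformly. The dilation has determinant $\lambda$, so (7) and Fatou's lemma give $|\{|P|<1\}|<\infty$. In weighted polar coordinates,
$$|\{|P|<1\}|=\int_{|t|=1}\frac{\sum w_it_i^2}{|P(t)|}\,d\mathcal H^{d-1}(t).$$
On a curve or surface, the reciprocal of a smooth function is not integrable near a zero. This is clear at a regular zero, and at a critical zero the function is bounded by a multiple of the squared distance. Hence $P$ has no zero on the unit sphere, and so has one sign there. It follows that $\epsilon$ does not change sign near $0$, while $|\{|\epsilon|\le\lambda\}\cap V|\ge c\lambda$ for each neighborhood $V$ and small $\lambda$. This contradicts the claim.

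In case (β), the form $\pm(t_1^2+t_2^2)$ also contradicts the claim. The form $t_1^2-t_2^2$ has sublevel sets of measure at least $c\lambda\log(1/\lambda)$, contrary to (7). Finally, $\pm t_1^2+t_2^2t_3$ reduces to $t_1^2-t_2^2$ near the points of one half of the $t_3$-axis, and is excluded as well. ∎

*Remark* 2. Let $d\le3$ and let $\epsilon\in C^\infty(T)$ satisfy (B2), with no analyticity assumed. Then (ii) and (iii) are still equivalent, and they hold as soon as $J$ is of class $C^2$ near $\epsilon$ in some $C^n(T)$. Indeed, the classification applied to Taylor series, together with Borel's lemma, gives the same cases, except that (β) holds up to a flat function. A shrinking cutoff removes that function near the point, by a perturbation arbitrarily small in $C^n$. The proof above then applies to the family of affine functions, which satisfies (H2).

Uniform estimates for oscillatory integrals at singularities of type $A$, $D$, $E$ go back to Duistermaat [12], and are closely related to the implication from (ii) to (iii).

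**EXAMPLE 3.** In four variables (i) no longer implies (iii). On the unit ball let
$$g_a=t_4^2+(t_1^2+t_2^2+t_3^2-a)^2 .$$
Then $m_{g_0}(\lambda)\le C\lambda^{5/4}$, so Corollary 1 applies to $\epsilon=g_0$. For small $a>0$, the critical zeros of $g_a$ form a two-dimensional sphere, and $m_{g_a}(\lambda)\ge c_a\lambda$ for small $\lambda$. Thus the conditions of Theorem 2 fail at $g_0$.

## UNIQUENESS

Theorems 3 and 4 of [1] assume that the error has simple zeros. With Theorem 2 in hand, Wolfe's second derivative method applies to errors with critical zeros, including all those in our Theorem 3.

**THEOREM 5.** *Let $n\ge2$, let $f\in C^n(T)$, and let $A$ be twice continuously differentiable into $C^n(T)$. Suppose that $\epsilon=A(x)-f$ satisfies* (B2) *and condition* (ii) *of Theorem 2 with this $n$. Suppose also that $F'(x,\cdot)=0$ and that $Q$ is positive definite.*

*Then there is a ball $V$ about $x$ such that, for each $g$ near $f$ in $C^n(T)$, the function $y\mapsto J(A(y)-g)$ has exactly one minimizer $y(g)$ in $V$. The map $g\mapsto y(g)$ is continuously Fréchet differentiable, and*
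$$Q\big(y'(f,\varphi),k\big)=2\int\varphi\,A'(x,k)\,d\sigma_\epsilon\qquad(\varphi\in C^n(T),\ k\in\mathbb R^N).$$

*Assume in addition that the $L_1$ closure of $A(S)$ is approximatively compact, that $A(x)$ is the only best approximation to $f$ from this closure, and that $A(x_j)\to A(x)$ in $L_1$ implies $x_j\to x$. Then for all $g$ near $f$ in $C^n(T)$, $A(y(g))$ is the unique best approximation to $g$ from $A(S)$.*

*Proof.* By Theorem 2, $J(A(y)-g)$ is of class $C^2$ in $(y,g)$ near $(x,f)$. Its Hessian in $y$ equals $Q$ at that point. It is therefore positive definite for $y$ in a ball $V$ and $g$ near $f$. The implicit function theorem gives a critical point $y(g)\in V$ of class $C^1$ in $g$, and strict convexity makes it the only minimizer in $V$. Differentiating the identity
$$J'\big(A(y(g))-g,\ A'(y(g),k)\big)=0$$
gives the stated formula.

Under the additional hypotheses, $\inf_{S\setminus V}F>F(x)$. Otherwise there would be a minimizing sequence $x_j\notin V$. By approximative compactness and uniqueness, a subsequence of $A(x_j)$ would converge to $A(x)$, and its parameters would converge to $x$, which is impossible. Replacing $f$ by $g$ changes each value of $F$ by at most $\|f-g\|_1$. The strict inequality therefore persists for $g$ near $f$, and $y(g)$ is the only minimizer in $S$. ∎

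*Remark* 3. Critical zeros on $\partial T$ are not treated here. For $d\ge4$, Theorem 2 characterizes Hölder continuity of $J''$. We have not decided whether mere continuity already implies it, as it does for $d\le3$ by Remark 2.
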